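# Supply Functions and Maximal-Power-to-State Stability of Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dissipation inequality $\dot V\le-\alpha(|x|)+\rho(|u|)$ with $\alpha\in\mathcal K_\infty$ implies input-power-to-state stability (IPSS). This paper asks which notion of input power turns such an implication into an equivalence when the supply function $\rho$ is prescribed. The answer is the *maximal power*, a one-sided Hardy–Littlewood maximal function of $\rho(|u|)$. It is shown that a locally Lipschitz Lyapunov function with supply exactly $\rho$ and a class-$\mathcal K$ rate with limit exactly $\Lambda\in(0,\infty]$ exists if and only if the system is integral input-to-state stable (iISS) with gain $\rho$ and obeys a state bound for maximal powers below $\Lambda$. The construction of the Lyapunov function requires the Lipschitz constant of the dynamics to grow no faster than $\rho$ in the input, and a further condition that is automatic for time-invariant systems. The growth restriction is sharp for time-invariant control-affine systems. Under these conditions, every iISS gain with an exponential transient is a supply function. By contrast, for every $\chi\in\mathcal K_\infty$ there is a smooth planar system that is IPSS with linear gain and does not admit the supply $\chi$.

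## 1 Introduction

Input-to-state stability (ISS) [15] is usually established by finding a Lyapunov function that satisfies $\dot V\le-\alpha(|x|)+\rho(|u|)$. For locally Lipschitz time-invariant systems, such a function exists for *some* $\alpha,\rho\in\mathcal K_\infty$ if and only if the system is ISS [18]. The supply function $\rho$, however, is often dictated by the application, since it says how input energy is measured. An inequality with quadratic supply tells much more than one whose supply grows exponentially, and the ISS bound does not distinguish between them.

Haimovich, Liu, Russo and Mancilla-Aguilar [6] showed that a dissipation inequality with $\alpha\in\mathcal K_\infty$ implies input-power-to-state stability (IPSS), even for time-varying systems with very irregular dynamics. This property bounds the state through the largest input energy over windows of fixed length. The energy is measured by a function called the gain, which in their result generally differs from the supply. They also showed that integral ISS (iISS) with an exponential transient implies IPSS with the same gain.

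Several earlier works concern the functions that appear in Lyapunov inequalities. Sontag and Teel [17] raised the problem of describing the possible supply functions and gave ways of producing new ones from a known one; see also [8] and the references therein. Dissipation inequalities correspond to integral estimates on the state [19, 16], and the estimates of [1] bound the average power of the state. Grüne [5] obtained a gain-preserving equivalence with a pointwise state bound, but for input amplitudes and implication-form Lyapunov functions. When $\alpha$ is only of class $\mathcal K$, Chaillet, Angeli and Ito [4] proved that the system is iISS and also ISS for small amplitudes, and that the converse is false.

Taken together with [6], these results suggest a question: *for a fixed $\rho$, is there a notion of input power whose pointwise state bound is equivalent to a dissipation inequality with supply $\rho$?* The main contribution of this paper is an affirmative answer. In IPSS, the length of the averaging window is fixed and its position varies. The right notion fixes the end of the window at the present time and lets the length vary. Under Assumption 2 below, the resulting property characterizes both the supply $\rho$ and the limit $\alpha(\infty)$, finite or infinite, with no loss in either. This appears to be new even for smooth time-invariant systems. For systems that are locally Lipschitz in the state, it also yields a necessary and sufficient condition for the class-$\mathcal K$ dissipation rate of [4]. Two planar examples show that windows of fixed length cannot give either characterization.

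## 2 Preliminaries

### 2.1 Notation

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The Euclidean norm is $|\cdot|$, the closed ball of radius $R$ about the origin is $\mathbb B_R$, and $s_+=\max\{s,0\}$. For a nondecreasing function $p$, its limit at infinity is written $p(\infty)$.

If $p:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is nondecreasing and positive on $(0,\infty)$, define
$$p^\flat(r):=\frac1{1+r}\int_0^rp(s)\,ds .$$
Then $p^\flat$ is locally Lipschitz and
$$p^\flat\in\mathcal K,\qquad p^\flat(\infty)=p(\infty),\qquad p(r)-p^\flat(r)\ge\frac{p(r)}{1+r}.\tag{1}$$

### 2.2 The time-varying system

The system under study is
$$\dot x=f(t,x,u),\qquad t\ge0,\quad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\tag{2}$$
with measurable, locally essentially bounded inputs. The standing assumption is that of [6].

**Assumption 1.** The function $f$ is measurable in $t$, continuous in $(x,u)$, bounded on bounded sets, and satisfies $f(t,0,0)=0$ for all $t$.

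Solutions then exist locally, possibly without uniqueness, and can be continued while they remain bounded. An *arc* is a solution $x$ on a compact interval $[t_0,t]$, together with its input $u$. The case $t=t_0$ is allowed. For an arc, write
$$\xi:=x(t_0),\qquad \bar x:=\max_{[t_0,t]}|x|.$$
Restrictions and concatenations of arcs are arcs.

### 2.3 Stability properties

Given a gain $\rho\in\mathcal K_\infty$ and an input $u$, the energy and the power of [6] are
$$E(s,t):=\int_s^t\rho(|u(\tau)|)\,d\tau,\qquad \|u\|_{\rho,1}:=\sup_{t\ge0}E((t-1)_+,t).$$

**Definition 1.** System (2) is *iISS with gain $\rho$* if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every arc satisfies
$$|x(t)|\le\beta(|\xi|,t-t_0)+\gamma(E(t_0,t)).\tag{3}$$
It is *IPSS with gain $\rho$* if the same holds with $\|u\|_{\rho,1}$ in place of $E(t_0,t)$.

Taking windows of unit length is no restriction [6, Section 2.3]. Define now the *maximal power*
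$$M(t_0,t):=\max_{t_0\le s\le t}\frac{E(s,t)}{1+t-s}.$$
The $1$ in the denominator prevents short windows from measuring amplitude. Since $[s,t]$ is covered by at most $1+t-s$ unit intervals,
$$M(t_0,t)\le\min\{E(t_0,t),\ \|u\|_{\rho,1}\}.\tag{4}$$
Unlike the two quantities on the right, $M$ forgets. A pulse of energy $A$ that ended $d$ time units ago contributes at most $A/(1+d)$. Other forms of forgetting, based on weighted amplitudes, appear in [12, 5, 3].

**Definition 2.** Let $\Lambda\in(0,\infty]$. System (2) is *maximal-power-to-state stable (MPSS) with gain $\rho$ and threshold $\Lambda$* if it is iISS with gain $\rho$ and there exist $\beta\in\mathcal{KL}$ and $\eta\in\mathcal K$, with $\eta(\infty)=\Lambda$, such that every arc satisfies
$$\eta(|x(t)|)\le\beta(|\xi|,t-t_0)+M(t_0,t).\tag{5}$$

After the transient, (5) bounds the state whenever the maximal power is below $\Lambda$. For $\Lambda=\infty$, (5) is equivalent to a bound of the familiar form
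$$|x(t)|\le\beta(|\xi|,t-t_0)+\gamma(M(t_0,t)),\tag{6}$$
with a different $\beta\in\mathcal{KL}$ and some $\gamma\in\mathcal K_\infty$. By (4), this bound already implies iISS and IPSS with gain $\rho$.

The property of $M$ that will be needed is the weak-type inequality of F. Riesz [13]. Its proof is recalled because the constant matters.

**Lemma 1.** For every $\lambda>0$, the set $\{\tau\in[t_0,t]:M(t_0,\tau)>\lambda\}$ has measure at most $E(t_0,t)/\lambda$.

*Proof.* Let $F(\tau)=E(t_0,\tau)-\lambda\tau$. The set in question is contained in the relatively open set
$$O=\{\tau\in[t_0,t]:F(\tau)>\min\nolimits_{[t_0,\tau]}F\}.$$
On a component of $O$ with endpoints $a<b$, the running minimum of $F$ equals $F(a)$. Hence $F(b)\ge F(a)$, that is, $\lambda(b-a)\le E(a,b)$. Sum over the components. ∎

### 2.4 Lyapunov functions

**Definition 3.** A locally Lipschitz $V:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R$ is a *Lyapunov function with supply $\rho\in\mathcal K_\infty$ and rate $\alpha\in\mathcal K$* if there exist $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a null set $\mathcal T$ such that $\alpha_1(|\xi|)\le V(t,\xi)\le\alpha_2(|\xi|)$ everywhere and
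$$D_f^+V(t,\xi,\mu):=\limsup_{h\to0^+}\frac{V(t+h,\xi+hf(t,\xi,\mu))-V(t,\xi)}h\le-\alpha(|\xi|)+\rho(|\mu|)$$
for all $t\notin\mathcal T$, $\xi\in\mathbb R^n$ and $\mu\in\mathbb R^m$.

When $\alpha(\infty)=\infty$, this is a dissipation-form ISS-Lyapunov function in the sense of [6]. Along any arc, the derivative of $V(\tau,x(\tau))$ equals $D_f^+V(\tau,x(\tau),u(\tau))$ almost everywhere [6, Section 2.4].

The construction of Lyapunov functions will require the following relation between $f$ and $\rho$.

**Assumption 2.** For every $R>0$ there exists $L=L(R)$ such that
$$|f(t,\xi,\mu)-f(t,\zeta,\mu)|\le L\,(1+\rho(|\mu|))\,|\xi-\zeta|$$
for all $t\in[0,R]$, $\xi,\zeta\in\mathbb B_R$ and $\mu\in\mathbb R^m$. In addition, at least one of the following holds, with the variables in the same ranges.

- **A1)** For all $R,\varepsilon>0$ there exists $N$ such that $|f(t,\xi,\mu)|\le N+\varepsilon\rho(|\mu|)$.
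- **A2)** For all $R>0$, $|f(t,\xi,\mu)-f(t',\xi,\mu)|\le L(R)(1+\rho(|\mu|))|t-t'|$.

No uniformity as $t\to\infty$ is required, and A2 is automatic for time-invariant systems. For a control-affine system $f=f_0(t,x)+G(t,x)u$ with $f_0,G$ locally Lipschitz, Assumption 2 holds whenever $\liminf_{s\to\infty}\rho(s)/s>0$. If $\rho(s)/s\to\infty$, then $f_0$ and $G$ may be merely measurable in $t$, provided they are Lipschitz in $x$ on bounded sets.

## 3 Necessary and sufficient Lyapunov condition for MPSS

The main result is the following.

**Theorem 1.** Let Assumption 1 hold, let $\rho\in\mathcal K_\infty$ and let $\Lambda\in(0,\infty]$. Consider the statements:

- **(a)** System (2) is MPSS with gain $\rho$ and threshold $\Lambda$.
- **(b)** There exist $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\alpha\in\mathcal K$, with $\alpha(\infty)=\Lambda$, such that every arc satisfies
$$\alpha_1(\bar x)+\int_{t_0}^t\alpha(|x(\tau)|)\,d\tau\le\alpha_2(|\xi|)+E(t_0,t).\tag{7}$$
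- **(c)** System (2) has a Lyapunov function with supply $\rho$ and a rate whose limit at infinity is $\Lambda$.

Then (c) $\Rightarrow$ (a) $\Leftrightarrow$ (b). If Assumption 2 also holds, the three statements are equivalent, and the Lyapunov function can be taken independent of $t$ whenever $f$ is.

In particular, under Assumptions 1 and 2, *$\rho$ is the supply of a dissipation-form ISS-Lyapunov function if and only if (6) holds*. The functions $\beta$ and $\gamma$ in (6) are arbitrary, and neither has any effect on the supply. The theorem also shows that the IPSS gain in [6, Section 3] can be taken equal to the supply.

The proof rests on two lemmas, which are proved in Sections 3.1 and 3.2.

**Lemma 2.** Under Assumption 1, (a) implies (b).

**Lemma 3.** Under Assumptions 1 and 2, (b) implies (c), with $V$ independent of $t$ if $f$ is.

*Proof of Theorem 1.* It remains to deduce (a) from either (b) or (c). Each of these gives, on every arc,
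$$\alpha_1(|x(t)|)+\int_{t_0}^t\alpha(|x|)\,d\tau\le\alpha_2(|\xi|)+E(t_0,t),\tag{8}$$
with $\alpha(\infty)=\Lambda$. Taking $t=t_0$ shows that $\alpha_1\le\alpha_2$. Define
$$\delta(r):=\alpha_2^{-1}(\alpha_1(r)/2),\qquad\eta(r):=\min\{\alpha_1(r)/2,\ \alpha(\delta(r))\}.$$
Then $\eta\in\mathcal K$ and $\eta(\infty)=\Lambda$.

Consider an arc with $r:=|x(t)|>0$, and note that $\delta(r)<r$. If $|x(s)|\le\delta(r)$ for some $s\in[t_0,t]$, take the last such $s$ and apply (8) on $[s,t]$ to obtain
$$\alpha_1(r)/2+(t-s)\,\alpha(\delta(r))\le E(s,t).\tag{9}$$
If there is no such $s$, then
$$\alpha_1(r)+(t-t_0)\,\alpha(\delta(r))\le\alpha_2(|\xi|)+E(t_0,t).\tag{10}$$
In both cases
$$\eta(r)\le\frac{\alpha_2(|\xi|)}{1+t-t_0}+M(t_0,t),$$
which is (5).

To prove iISS, let $F_d(r):=\alpha_1(r)/2+d\,\alpha(\delta(r))$ for $d\ge0$. If $E(t_0,t)<\alpha_1(r)/2$, then (9) is impossible and (10) gives $F_{t-t_0}(r)\le\alpha_2(|\xi|)$. Hence, in all cases,
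$$r\le F_{t-t_0}^{-1}(\alpha_2(|\xi|))+\alpha_1^{-1}(2E(t_0,t)).$$
The first term is a $\mathcal{KL}$ function of $(|\xi|,t-t_0)$, so (3) holds. ∎

If the supply is not prescribed, Assumption 2 can be replaced by a standard Lipschitz condition. This identifies the property that a class-$\mathcal K$ dissipation rate characterizes.

**Corollary 1.** Let Assumption 1 hold and let $f$ be Lipschitz in $x$ on every bounded set of $(t,x,u)$. Then (2) has a Lyapunov function with some supply and a rate in $\mathcal K$ (respectively, $\mathcal K_\infty$) if and only if it is MPSS with some gain and some (respectively, infinite) threshold.

*Proof.* Necessity follows from Theorem 1. For sufficiency, MPSS is preserved when the gain $\rho$ is increased, so it suffices to find $\tilde\rho\ge\rho$ for which Assumption 2 holds. Let $N(R)$ be a nondecreasing bound for $|f|$ and for its Lipschitz constant in $x$ on $[0,R]\times\mathbb B_R\times\mathbb B_R$. Put $\tilde\rho(s)=\rho(s)+\int_s^{2s}N$. Since $\tilde\rho(s)\ge sN(s)$,
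$$N(\max\{R,s\})\le N(R)+N(1/\varepsilon)+\varepsilon\tilde\rho(s)$$
for every $\varepsilon>0$. This gives the Lipschitz condition and A1. ∎

### 3.1 Proof of Lemma 2

Let $\eta,\beta$ be as in (5). Applying the iISS bound at a time where $|x|$ is largest gives $a,b\in\mathcal K_\infty$ such that, on every arc,
$$a(\bar x)\le b(|\xi|)+E(t_0,t).\tag{11}$$
Call a triple $(p,q,C)$ of nondecreasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ *admissible* if every arc satisfies
$$q(\bar x)+\int_{t_0}^tp(|x|)\,d\tau\le C(|\xi|)+E(t_0,t).$$
Fix numbers $0<\lambda_0<\lambda_1<\cdots$ tending to $\Lambda$. Admissible triples $(p_k,q_k,C_k)$ with $p_k\le\lambda_k$ and $q_k\le k+1$ will be constructed by induction. The difficulty is to raise $p_k$ towards $\Lambda$ while keeping the coefficient of $E$ equal to one.

*Step 1: the initial triple.* By [16, Proposition 7], there exist $\theta_1,\theta_2\in\mathcal K_\infty$ with $\theta_1(2\beta(r,d))\le\theta_2(r)e^{-d}$ for all $r,d\ge0$. Let $\varphi(z)=\min\{z^2,1\}$. Lemma 1 gives
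$$\int_{t_0}^t\varphi(M(t_0,\tau))\,d\tau=\int_0^12\lambda\,\operatorname{meas}\{\tau\in[t_0,t]:M(t_0,\tau)>\lambda\}\,d\lambda\le2E(t_0,t).$$
By (5), at each $\tau$ either $\eta(|x(\tau)|)\le2\beta(|\xi|,\tau-t_0)$ or $\eta(|x(\tau)|)\le2M(t_0,\tau)$. Therefore
$$p_0:=\min\{\lambda_0,\ \theta_1\circ\eta,\ \tfrac14\varphi\circ(\eta/2)\}$$
satisfies $\int_{t_0}^tp_0(|x|)\,d\tau\le\theta_2(|\xi|)+E(t_0,t)/2$. Put $q_0:=\min\{1,a/2\}$ and $C_0:=\theta_2+b$. By (11), the triple $(p_0,q_0,C_0)$ is admissible.

*Step 2: definition of the $k$-th triple.* Let $k\ge1$. Choose $r_k\ge k$ with $\eta(r_k)>\lambda_{k+1}$, and define the finite nondecreasing function
$$T_k(r):=\inf\{d\ge0:\beta(r,d)<\eta(r_k)-\lambda_{k+1}\}.$$
Consider an arc along which $|x|\ge r_k$. By (5), $M(t_0,\tau)>\lambda_{k+1}$ whenever $t_0+T_k(|\xi|)<\tau\le t$. Lemma 1 then gives $t-t_0\le T_k(|\xi|)+E(t_0,t)/\lambda_{k+1}$. With $\varepsilon_k:=1-\lambda_k/\lambda_{k+1}>0$, this reads
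$$\lambda_k(t-t_0)\le\lambda_kT_k(|\xi|)+(1-\varepsilon_k)E(t_0,t).\tag{12}$$
Put $D_k:=k+1+C_{k-1}(r_k)$, and choose $R_k>r_k$ so large that
$$\varepsilon_k\,\big(a(R_k)-b(r_k)\big)\ge\lambda_kT_k(r_k)+D_k.\tag{13}$$
Define
$$(p_k,q_k):=\begin{cases}(p_{k-1},q_{k-1})&\text{on }[0,R_k),\\(\lambda_k,\ k+1)&\text{on }[R_k,\infty),\end{cases}\qquad C_k:=\begin{cases}C_{k-1}&\text{on }[0,r_k],\\C_{k-1}+\lambda_kT_k+D_k&\text{on }(r_k,\infty).\end{cases}$$

*Step 3: admissibility.* Arcs with $\bar x<R_k$ are covered by the induction hypothesis. For any other arc, consider the components of $\{\tau\in[t_0,t]:|x(\tau)|>r_k\}$ that contain a point where $|x|\ge R_k$. By uniform continuity there are finitely many. Denote their closures, in increasing order, by $[\sigma_i,\tau_i]$, $i=1,\dots,\ell$, with $\ell\ge1$. Put $\sigma_{\ell+1}:=t$.

If $|x(\sigma_i)|=r_k$, then (11) gives $E(\sigma_i,\tau_i)\ge a(R_k)-b(r_k)$. By (12) and (13),
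$$\int_{\sigma_i}^{\tau_i}p_k(|x|)\,d\tau\le\lambda_k(\tau_i-\sigma_i)\le E(\sigma_i,\tau_i)-D_k.\tag{14}$$
The equality $|x(\sigma_i)|=r_k$ can fail only when $i=1$, $\sigma_1=t_0$ and $|\xi|>r_k$. In that case, (12) and the definition of $C_k$ give
$$\int_{t_0}^{\tau_1}p_k(|x|)\,d\tau\le C_k(|\xi|)+E(t_0,\tau_1)-D_k.\tag{15}$$
Otherwise, (15) follows from (14) and the induction hypothesis on $[t_0,\sigma_1]$, where $|x|<R_k$.

Each nondegenerate interval $[\tau_i,\sigma_{i+1}]$ starts with $|x|=r_k$ and has $|x|<R_k$ throughout. Hence, for $i=1,\dots,\ell$,
$$\int_{\tau_i}^{\sigma_{i+1}}p_k(|x|)\,d\tau\le C_{k-1}(r_k)+E(\tau_i,\sigma_{i+1}).\tag{16}$$
Adding (15), (14) for $i\ge2$, and (16) for all $i$ yields
$$\int_{t_0}^tp_k(|x|)\,d\tau\le C_k(|\xi|)+E(t_0,t)-\ell\,(k+1).$$
Since $q_k\le k+1$, the triple is admissible.

*Step 4: the limit.* As $R_k>r_k\ge k$, the three sequences are eventually constant in $k$ on every bounded interval. Their limits $(p,q,C)$ therefore form an admissible triple. The functions $p$ and $q$ are positive on $(0,\infty)$, with $p(\infty)=\Lambda$ and $q(\infty)=\infty$. The function $C$ is finite, nondecreasing and equal to $C_0$ on $[0,1]$, so it is bounded above by some $\alpha_2\in\mathcal K_\infty$. By (1), inequality (7) holds with $\alpha=p^\flat$ and $\alpha_1=q^\flat$. ∎

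### 3.2 Proof of Lemma 3

The construction uses the available storage of Willems [19]. It also uses the standard device of summing truncated functions with weights adapted to their Lipschitz constants, as in [11, Theorem B.31] and [6, Section 4.4]. Additional arguments are needed because the inputs are unbounded and because neither $\rho$ nor $\Lambda$ may change. For a fully prescribed dissipation inequality, the regularity of storage functions cannot in general be improved [14]. Here it is obtained by lowering the rate without changing its limit.

Note first that (7) implies forward completeness.

*Step 1: storage functions.* For $j\ge1$, redefine
$$p_j(r):=\alpha^\flat((r-1/j)_+),\qquad q_j(r):=\tfrac12\alpha_1^\flat((r-1/j)_+).$$
These functions are locally Lipschitz, nondecreasing in $r$ and in $j$, and vanish exactly on $[0,1/j]$. Moreover, $p_j(\infty)=\Lambda$ and $q_j(\infty)=\infty$. Assign to each arc the payoff
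$$J_j:=q_j(|x(t)|)+\int_{t_0}^tp_j(|x|)\,d\tau-E(t_0,t).$$
Let $W_j(t_0,\xi)$ be the supremum of $J_j$ over all arcs starting at $(t_0,\xi)$. By (1) and (7),
$$J_j\le\alpha_2(|\xi|)-\tfrac12\alpha_1(\bar x)-\int_{t_0}^t\frac{\alpha(|x|)}{1+|x|}\,d\tau.\tag{17}$$
Consequently,
$$q_j(|\xi|)\le W_j(t_0,\xi)\le\alpha_2(|\xi|),\qquad W_1\le W_j.\tag{18}$$
Concatenation shows that every arc satisfies
$$W_j(t,x(t))-W_j(t_0,\xi)\le\int_{t_0}^t\big[\rho(|u|)-p_j(|x|)\big]\,d\tau.\tag{19}$$
If $f$ does not depend on $t$, neither does $W_j$. In Steps 2–4 the index $j$ is fixed and omitted.

*Step 2: reduction to bounded arcs.* Define $\delta>0$ by $\alpha_2(\delta)=\alpha_1(1/j)/2$. Any arc with $|\xi|\le\delta$ has $J\le0$. This is clear if $\bar x\le1/j$, and follows from (17) otherwise. Hence stopping an arc at its first entrance into $\mathbb B_\delta$ does not decrease its payoff. It follows that $W$ is the supremum over the *relevant* arcs, namely those with $J\ge0$ and $|x|>\delta$ on $[t_0,t)$.

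Fix $R>0$ and put $X:=\alpha_1^{-1}(2\alpha_2(R))\ge R$. By (17) and $J\ge0$, a relevant arc with $|\xi|\le R$ satisfies
$$\bar x\le X,\qquad t-t_0\le\frac{(1+X)\alpha_2(R)}{\alpha(\delta)},\qquad E(t_0,t)\le q(X)+(t-t_0)p(X).$$
Let $S=S(R)\ge X$ be a common bound for $\bar x$, $t-t_0$ and $E(t_0,t)$ over these arcs.

*Step 3: Lipschitz continuity in the state.* Let $t_0\le R$, let $\xi,\zeta\in\mathbb B_R$, and put $L:=L(R+S+1)$. Take a relevant arc $x$ from $(t_0,\xi)$, and let $y$ be the solution from $(t_0,\zeta)$ with the same input. Since $\int_{t_0}^t(1+\rho(|u|))\,d\tau\le2S$, Gronwall's inequality gives
$$|x(\tau)-y(\tau)|\le e^{2LS}|\xi-\zeta|$$
for as long as $|x-y|\le1$. If $|\xi-\zeta|<e^{-2LS}$, this holds on all of $[t_0,t]$.

The two arcs have the same energy, and $p,q$ are Lipschitz on $[0,S+1]$. Their payoffs therefore differ by at most $|\xi-\zeta|$ times a constant independent of the arc. Take the supremum and exchange $\xi$ and $\zeta$. Since $\mathbb B_R$ is convex, $W(t_0,\cdot)$ is Lipschitz on $\mathbb B_R$, uniformly for $t_0\le R$.

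*Step 4: Lipschitz continuity in time.* Let $t_0,t_1\in[0,R]$ and $|\xi|\le R$.

Under A2, repeat Step 3 with $y$ starting at $(t_1,\xi)$ and the input shifted accordingly. For small $|t_1-t_0|$, Gronwall's inequality gives
$$|x(t_0+\tau)-y(t_1+\tau)|\le e^{2LS}|t_1-t_0|,$$
and the conclusion follows in the same way.

Under A1, assume $t_0<t_1$ and put $d:=t_1-t_0$. By Step 3, there is a Lipschitz constant $H>0$ for $W(\tau,\cdot)$ on $\mathbb B_S$, valid for all $\tau\le S$. Apply A1 with radius $S$ and $\varepsilon=1/H$. Any arc from $(t_0,\xi)$ that stays in $\mathbb B_S$ up to a time $s\le t_1$ then satisfies
$$|W(t_1,x(s))-W(t_1,\xi)|\le H|x(s)-\xi|\le HNd+E(t_0,s).\tag{20}$$
The zero-input arc stays in $\mathbb B_S$ by (7). Thus (19) and (20) give
$$W(t_1,\xi)\le W(t_0,\xi)+HNd.$$
For the opposite inequality, take a relevant arc on $[t_0,t]$ from $\xi$, and put $s:=\min\{t,t_1\}$. Then
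$$J\le p(S)\,d-E(t_0,s)+W(t_1,x(s)).$$
This follows from the definition of $W$ if $t\ge t_1$, and from (18) if $t<t_1$. On applying (20), the energy terms cancel, so
$$W(t_0,\xi)\le W(t_1,\xi)+(p(S)+HN)\,d.$$
In both cases, every $W_j$ is locally Lipschitz.

*Step 5: assembly.* Let $H_j$ be a Lipschitz constant of $W_j$ on $[0,j]\times\mathbb B_j$. Put $c_j:=2^{-j}/(1+H_j)$ and $\kappa:=\alpha_2(2)$, and define
$$V:=(W_1-\kappa)_++\sum_{j\ge1}c_j\min\{W_j,\kappa\}.$$
On each bounded set the Lipschitz constants of the terms are summable. Hence $V$ is locally Lipschitz, and the series can be differentiated termwise almost everywhere along arcs. By (18),
$$(q_1(|\xi|)-\kappa)_++\sum_jc_j\min\{q_j(|\xi|),\kappa\}\le V(t,\xi)\le2\alpha_2(|\xi|).$$
The left side is nondecreasing and unbounded in $|\xi|$, and positive for $\xi\ne0$. By (1), it dominates a $\mathcal K_\infty$ function.

Along an arc, let $w_j(\tau)=W_j(\tau,x(\tau))$ and $v(\tau)=V(\tau,x(\tau))$. By (19), $\dot w_j\le\rho(|u|)-p_j(|x|)$ almost everywhere. Also, $\dot w_j=0$ almost everywhere on $\{w_j=\kappa\}$. On $\{w_1\ge\kappa\}$, (18) gives $w_j\ge\kappa$ for every $j$. Therefore, almost everywhere,
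$$\dot v=\dot w_1\le\rho(|u|)-p_1(|x|)\qquad\text{on }\{w_1\ge\kappa\},$$
$$\dot v=\sum_{j:\,w_j<\kappa}c_j\dot w_j\le\rho(|u|)-\sum_{j:\,w_j<\kappa}c_jp_j(|x|)\qquad\text{on }\{w_1<\kappa\}.$$
If $|x|<2$, then $w_j<\kappa$ for all $j$. If $|x|\ge r_*$, where $r_*>2$ is defined by $q_1(r_*)=\kappa$, then $w_1\ge\kappa$. Thus $\dot v\le\rho(|u|)-\omega(|x|)$, with
$$\omega(r):=\begin{cases}\sum_jc_jp_j(r)&\text{if }r<2,\\c_1p_1(r)&\text{if }2\le r<r_*,\\p_1(r)&\text{if }r\ge r_*.\end{cases}$$
The function $\tilde\omega(r):=\inf_{r'\ge r}\omega(r')$ is nondecreasing, positive for $r>0$, and tends to $\Lambda$. So $\hat\alpha:=\tilde\omega^\flat\in\mathcal K$ satisfies $\hat\alpha(\infty)=\Lambda$, and every arc obeys
$$V(t,x(t))-V(t_0,\xi)\le\int_{t_0}^t\big[\rho(|u|)-\hat\alpha(|x|)\big]\,d\tau.\tag{21}$$

*Step 6: the pointwise inequality.* For each integer $k\ge1$, Assumption 1 makes $t\mapsto f(t,\cdot,\cdot)$ a measurable, locally bounded map into the separable Banach space $C(\mathbb B_k\times\mathbb B_k;\mathbb R^n)$. By Lebesgue's differentiation theorem for Bochner integrals, there is a null set $\mathcal T$ outside which every time is a Lebesgue point of all these maps.

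For $t_0\notin\mathcal T$ and any $(\xi,\mu)$, the solution with constant input $\mu$ therefore satisfies
$$x(t_0+h)=\xi+hf(t_0,\xi,\mu)+o(h).$$
Apply (21) on $[t_0,t_0+h]$, divide by $h$, and use the local Lipschitz continuity of $V$. This gives $D_f^+V(t_0,\xi,\mu)\le-\hat\alpha(|\xi|)+\rho(|\mu|)$. ∎

### 3.3 Sharpness of the growth condition

For time-invariant control-affine systems with locally Lipschitz vector fields, (a) and (c) are equivalent whenever $\liminf_{s\to\infty}\rho(s)/s>0$. The next result shows that the equivalence fails on this class for every other $\rho$. That unbounded input sets can obstruct converse Lyapunov theorems was already observed in [10].

**Proposition 1.** There is a planar, time-invariant, control-affine system with globally Lipschitz vector fields that is MPSS with every gain and infinite threshold, but has no Lyapunov function with a supply satisfying $\liminf_{s\to\infty}\rho(s)/s=0$.

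*Proof.* Consider
$$\dot x=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}x+u\,G(x),\qquad G(x)=\Big(\frac{x_1}{|x|}-\frac12\Big)_+\sin^2(\log|x|)\,x,$$
with $G(0)=0$. In terms of the polar angle $\theta$ and $y=\log|x|$,
$$\dot\theta=1,\qquad\dot y=-1+u\,(\cos\theta-\tfrac12)_+\sin^2y.$$
For every input, the sets $\{y\le k\pi\}$, $k\in\mathbb Z$, are forward invariant. Each time interval of length $4\pi$ contains a subinterval of length $4\pi/3$ on which $\dot y=-1$. Hence $\lceil y/\pi\rceil$ never increases, and it drops by at least one every $4\pi$ time units. It follows that $|x(t)|\le e^{2\pi}|\xi|e^{-(t-t_0)/4}$ for all inputs, so (6) holds for every gain.

Suppose that $V$ is a Lyapunov function with supply $\rho$, and that $\mu_i\to\infty$ with $\rho(\mu_i)/\mu_i\to0$. Fix $s>0$ and apply the constant input $\mu_i$ on $[0,s/\mu_i]$. The energy tends to zero, and the final state tends to $\Phi_s(\xi)$, where $\Phi$ is the flow of $G$. Thus $V(0,\Phi_s(\xi))\le V(0,\xi)$.

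On the positive horizontal axis this flow is $\dot y=\frac12\sin^2y$. So $r\mapsto V(0,(r,0))$ is nonincreasing on each interval $(e^{k\pi},e^{(k+1)\pi})$, and by continuity on all of $(0,\infty)$. This contradicts the lower bound on $V$. ∎

## 4 When iISS or IPSS imply MPSS

### 4.1 Sufficient condition for MPSS from iISS

The following result strengthens [6, Section 4.1], where IPSS is obtained from the same hypothesis. The iteration used there is carried out here over intervals of bounded energy as well as bounded length, so that the growth of $\gamma$ plays no role. For related Lyapunov characterizations of exponential ISS, see [7].

**Proposition 2.** Let Assumption 1 hold and let (2) satisfy (3) with gain $\rho$, an arbitrary $\gamma\in\mathcal K_\infty$, and $\beta(r,d)=Kre^{-\lambda d}$, where $K\ge1$ and $\lambda>0$. Let $T\ge\max\{1,4\log(K)/\lambda\}$. Then every arc satisfies
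$$|x(t)|\le K^2|\xi|e^{-\lambda(t-t_0)/2}+\frac{e^{\lambda/2}}{1-e^{-\lambda T/4}}\,\gamma\big(TM(t_0,t)\big).$$
If Assumption 2 also holds, then (2) has a dissipation-form ISS-Lyapunov function with supply $\rho$.

*Proof.* Write $M=M(t_0,t)$. If $M=0$, then $E(t_0,t)=0$ and the bound follows from (3). Otherwise, let
$$c(s):=t-s+E(s,t)/M,\qquad s\in[t_0,t].$$
This function is continuous and strictly decreasing, with $c(t)=0$ and $c(s)\le1+2(t-s)$. Put $N:=\lceil c(t_0)/T\rceil$. Define $s_k$ by $c(s_k)=kT$ for $0\le k<N$, and set $s_N:=t_0$. Then $E(s_{k+1},s_k)\le TM$ for each $k$. Applying (3) on these intervals and iterating gives
$$|x(t)|\le K^Ne^{-\lambda(t-t_0)}|\xi|+\gamma(TM)\sum_{k=0}^{N-1}K^ke^{-\lambda(t-s_k)}.$$
The upper bound on $c$ yields $t-s_k\ge(kT-1)/2$ for $k<N$, and $N\le2+2(t-t_0)/T$. Together with $K\le e^{\lambda T/4}$, these give the stated estimate. The last assertion follows from Theorem 1. ∎

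### 4.2 IPSS is not sufficient

An IPSS gain need not be a supply. In fact, knowing an IPSS gain places no upper bound on the supply that may be needed. This is a fixed-gain phenomenon, which the equivalences obtained by rescaling the input [16, 9] do not detect.

**Proposition 3.** For every $\chi\in\mathcal K_\infty$ there is a smooth, time-invariant, control-affine planar system that is IPSS with gain $\rho(s)=s$ and has no Lyapunov function with supply $\chi$, whatever the rate in $\mathcal K$.

*Proof.* Choose a smooth, odd, strictly increasing $g$ with $g(s)\ge\exp(3s\chi(3s))$ for $s\ge1$. Consider
$$\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+g(x_1).$$
Write $P=\|u\|_{\mathrm{id},1}$ and $d=t-t_0$. Splitting the variation-of-constants integral into unit intervals gives
$$|x_1(t)|\le|\xi|e^{-d}+2P.\tag{22}$$
Hence $|g(x_1(t))|\le g(2|\xi|e^{-d})+g(4P)$. Splitting the integral for $x_2$ at the midpoint then gives
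$$|x_2(t)|\le|\xi|e^{-d}+e^{-d/2}g(2|\xi|)+g(2|\xi|e^{-d/2})+g(4P).$$
So the system is IPSS with linear gain.

Now start at $t_0=0$ and $\xi=0$, with $u=A\ge3$ on $[0,1]$ and $u=0$ afterwards. Then $x_1\ge0$ at all times. Since $1-e^{-1/2}>1/3$, we have $x_1\ge A/3$ on $[\frac12,1]$, and therefore
$$x_2(1)\ge g(A/3)/3\ge e^{A\chi(A)}/3.$$
At $t=1+A\chi(A)$ this gives $x_2(t)\ge1/3$, whereas the maximal power for the gain $\chi$ satisfies $M(0,t)\le1/A$. A bound (5) would force $\eta(1/3)\le1/A$ for all $A\ge3$, which is impossible. The implication (c) $\Rightarrow$ (a) of Theorem 1 completes the proof. ∎

In view of [4] and [6], one might expect a class-$\mathcal K$ rate, with the supply left free, to be characterized by iISS together with IPSS for inputs of small power. This is also false.

**Proposition 4.** The system
$$\dot x_1=-x_1+u,\qquad\dot x_2=-\frac{x_2}{1+x_2^2}+(|x_1|-1)_+$$
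is iISS with linear gain, and satisfies an IPSS bound with linear gain for all inputs with $\|u\|_{\mathrm{id},1}\le1/2$. It has no Lyapunov function with a rate in $\mathcal K$, whatever the supply.

*Proof.* The following comparison result [2, Corollary IV.3] will be used. Let $\sigma$ be continuous and positive definite. Then there is $\beta\in\mathcal{KL}$ such that every absolutely continuous $v\ge0$ with $\dot v\le-\sigma(v)+|u|$ satisfies $v(t)\le\beta(v(t_0),t-t_0)+2\int_{t_0}^t|u|$.

The function $v=|x_1|+|x_2|/2$ satisfies
$$\dot v\le-\frac{|x_1|}2-\frac{|x_2|}{2(1+x_2^2)}+|u|\le-\frac v{2(1+4v^2)}+|u|,$$
which proves iISS. If $\|u\|_{\mathrm{id},1}\le1/2$, then (22) gives $(|x_1|-1)_+\le z:=|\xi|e^{-(t-t_0)}$. Hence $w=|x_2|+2z$ satisfies
$$\dot w\le-\frac{|x_2|}{1+x_2^2}-z\le-\frac w{2(1+w^2)}.$$
So $|x_2|$ has a $\mathcal{KL}$ bound, which together with (22) gives the IPSS bound.

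Next, fix $T\ge2$, take $x(0)=(0,5T)$, and let $u=6$ on the intervals $[kT,kT+1]$, $k\ge0$, and $u=0$ elsewhere. Then $x_1\ge2$ on each $[kT+\frac12,kT+1]$, so the forcing adds at least $1/2$ to $x_2$ in each period. If $x_2(kT)\ge5T$, then $x_2\ge4T$ throughout that period, because $\dot x_2\ge-1/2$. The damping therefore removes at most $1/4$ in that period. By induction, $x_2(kT)\to\infty$.

A window $[s,kT]$ that overlaps $j$ pulses in sets of positive measure has $1+kT-s\ge jT$. Thus $M(0,kT)\le\chi(6)/T$ for any gain $\chi$. If (5) held with this gain, letting $k\to\infty$ would give $\eta(\infty)\le\chi(6)/T$. Since $T$ is arbitrary, this is impossible. By Theorem 1, no Lyapunov function with a rate in $\mathcal K$ exists. ∎

## 5 Conclusion

The notion of power that corresponds to a dissipation inequality was identified as a one-sided maximal function of the supplied energy. Under Assumptions 1 and 2, MPSS is equivalent to the existence of a locally Lipschitz Lyapunov function, with the gain equal to the supply and the threshold equal to the limit of the rate. Under the same assumptions, an iISS gain with exponential transient is always a supply. Windows of fixed length characterize neither a prescribed supply nor the existence of a class-$\mathcal K$ rate. The results determine the rate only through its limit at infinity, and they do not provide a Lyapunov characterization of IPSS with a prescribed gain. Both problems are left open.
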